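# Stable stepsizes of the Euler–Maruyama method for linear stochastic differential equations: the mean square is the exception

Claude

*Autonomous unpublished manuscript*

## Abstract

For a linear stochastic differential equation (SDE) with constant coefficients, mean-square stability of the Euler–Maruyama method at one stepsize implies mean-square stability at all smaller stepsizes and of the SDE itself. This paper asks whether any other moment has this property, and shows that none has. Let $p>0$, $p\ne2$, and let $S,U$ be disjoint compact subsets of $[0,\infty)$, where the stepsize $0$ stands for the SDE. We construct a linear SDE that is $p$th moment exponentially stable at every stepsize in $S$ and $p$th moment exponentially unstable at every stepsize in $U$. Its dimension and number of noises depend on $p$, $S$ and $U$. For $p<2$ the instability holds almost surely. Consequently, $p$th moment stability of the method at a single stepsize guarantees almost sure stability, for all linear SDEs, if and only if $p\ge2$.

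## 1. Introduction

The long-time behaviour of a stochastic model is usually judged from simulations. In the terminology of Huang [5], the SDE is the physical system, the numerical method is its cyber counterpart, and together they form a cyber-physical system (CPS). Only the cyber system is observed, and only at a few stepsizes. One would like to know what can be concluded from its stability.

Consider the linear SDE and its Euler–Maruyama method with stepsize $h$,

$$
dx=Fx\,dt+\sum_{j=1}^mG_jx\,dB_j,\qquad X_k=A_kX_{k-1},\quad A_k=I+hF+\sum_{j=1}^mG_j\,\Delta_kB_j, \tag{1}
$$

where $\Delta_kB_j=B_j(kh)-B_j((k-1)h)$. Stability regions of the method were studied for scalar equations in [6, 15] and, in mean square, for systems in [1]. Another line of work compares the SDE with the method when $h$ is small. Higham, Mao and Stuart [7] proved that their mean-square exponential stabilities are then equivalent. Other moments and almost sure stability are treated in [8, 11, 16], and the approximation of the top Lyapunov exponent in [17]. In these results, the required smallness of $h$ depends on the system or on its growth and rate constants.

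In mean square, one direction needs no smallness at all. The method is mean-square exponentially stable if and only if the CPS Lyapunov inequality of [5],

$$
F^TP+PF+\sum_{j=1}^mG_j^TPG_j+hF^TPF<0, \tag{2}
$$

has a solution $P>0$. The left side is nondecreasing in $h$, and $h=0$ gives the criterion for the SDE. So stability at any one stepsize certifies the SDE and all smaller stepsizes [5, Theorems 5 and 6]. The same principle holds for deterministic linear switching systems [14]. This suggests three questions.

- **(I)** For which $p$ does $p$th moment stability of the cyber system at one stepsize imply that of the physical system?
- **(II)** For which $p$ does it at least imply almost sure stability of the physical system?
- **(III)** What can the set of stable stepsizes look like when $p\neq2$?

For linear systems of arbitrary dimension, we prove that the answer to (I) is $p=2$ only and that the answer to (II) is $p\ge2$. Both follow from Theorem 3, which addresses (III): for every $p\ne2$, stability and instability can be prescribed on any two disjoint compact sets of stepsizes. For example, there is a linear SDE with positive top Lyapunov exponent whose Euler–Maruyama method is exponentially stable in the moment of order $1.99$ for all $h\in[10^{-6},10^6]$. When $p$ is far from $2$, the failure of (I) can be seen on a complex scalar equation, as in (6) below. The difficulties are to reach every $p$ close to $2$ and to control many stepsizes at once.

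The proof borrows four ideas. The perturbation near a simple zero in Lemma 3 is modelled on the work of Langer and Maz'ya [9] on the failure of $L^p$-contractivity for differential operators of order above two. The telescoping sum in Lemma 5 comes from the theory of dependent heavy-tailed sequences [12]. Our lower bounds on exponents use Herman's subharmonicity method [4], and the passage to almost sure instability uses the weights of the LePage series [10].

## 2. Linear systems and their interconnections

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$, and $\langle g\rangle$ for the mean of a $2\pi$-periodic function. The letters $C,c$ denote positive constants that may change from line to line, and $\xi$ is a standard normal variable.

Let $\Phi_0(t)$ be the fundamental matrix of the SDE in (1). For $h>0$ let $\Phi_h(t)=A_k\cdots A_1$ with $k=\lfloor t/h\rfloor$. For $h\ge0$ define

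$$
\Lambda_p(h)=\lim_{t\to\infty}\frac1t\ln\|\Phi_h(t)\|_p\quad(p>0),\qquad \Lambda_0(h)=\lim_{t\to\infty}\frac1t\,\mathbb E\ln|\Phi_h(t)|.
$$

The limits exist in $[-\infty,\infty)$ by subadditivity, and they are nondecreasing in $p\ge0$. By the Furstenberg–Kesten theorem [3], $t^{-1}\ln|\Phi_h(t)|\to\Lambda_0(h)$ almost surely.

**Definition 1.** System (1) is *$p$-stable at $h$* if $\Lambda_p(h)<0$, and *$p$-unstable at $h$* if $\Lambda_p(h)>0$.

Thus $p$-stability is $p$th moment exponential stability for $p>0$ and almost sure exponential stability for $p=0$. The discussion of (2) gives the following known result.

**Lemma 1** ([5]). *If $\Lambda_2(h_0)<0$, then $\Lambda_2(h)<0$ for all $h\in[0,h_0]$.*

We allow complex coefficients, since identifying $\mathbb C^n$ with $\mathbb R^{2n}$ commutes with discretization and preserves the exponents. We may also rescale time. Indeed, the system $(aF,\sqrt a\,G_j)$ has the exponents $a\Lambda_p(ah)$ for $a>0$.

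A *block* is a system with a scalar input $z$ and a scalar output $\mathbf c^Tx$,

$$
dx=(Fx+\mathbf bz)\,dt+\sum_jG_jx\,dB_j .
$$

For $h>0$ we regard states and inputs as constant on grid intervals. Then, for every $h\ge0$,

$$
x(t)=\Phi_h(t)x(0)+\int_0^t\Gamma_h(t,s)\,\mathbf b\,z(s)\,ds. \tag{3}
$$

Here $\Gamma_0(t,s)=\Phi_0(t)\Phi_0(s)^{-1}$ for $s\le t$. For $h>0$, with $k=\lfloor t/h\rfloor>l=\lfloor s/h\rfloor$, we have $\Gamma_h(t,s)=A_k\cdots A_{l+2}$, an empty product being $I$. In all other cases $\Gamma_h=0$. We extend the Brownian motions and the grid to negative times, and extend inputs by zero.

The *kernel* of the block is $K(t,s)=\mathbf c^T\Gamma_h(t,s)\mathbf b$. Its *response* to any input $z$ is $\int K(t,s)z(s)\,ds$. Note that $\Gamma_h(t,s)$ depends only on the Brownian increments in $[s,t]$, and that $\int\|K(t,s)\|_p^q\,dt$ does not depend on $s$.

Distinct blocks are always driven by independent Brownian motions. Connecting blocks in series gives a block whose kernel, at every $h\ge0$, is the composition of their kernels.

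**Lemma 2.** *Let $p\ge1$ and let a block be $p$-stable at $h$.*

*(i) If an adapted input decays exponentially in $L^p$, then so does the state.*

*(ii) If $\int_0^\infty\|K(t,0)\|_p\,dt<1$, then the system obtained by the feedback $z=\mathbf c^Tx$ is $p$-stable at $h$.*

*Proof.* Since $z(s)$ is independent of $\Gamma_h(t,s)$, formula (3) and Minkowski's inequality give

$$
\|x(t)\|_p\le Ce^{-ct}+C\int_0^te^{-c(t-s)}\|z(s)\|_p\,ds. \tag{4}
$$

This proves (i). In (ii) we have in the same way

$$
\|z(t)\|_p\le Ce^{-ct}+\int_0^t\|K(t,s)\|_p\|z(s)\|_p\,ds .
$$

For small $a\in(0,c)$ we have $\sup_s\int e^{a(t-s)}\|K(t,s)\|_p\,dt<1$. Multiplying by $e^{at}$ and integrating over bounded intervals shows that $\int_0^\infty e^{at}\|z(t)\|_p\,dt<\infty$. Now apply (4). ∎

## 3. Slow systems that detect the stepsize

In this section and the next, $p>1$ and $p\ne2$. We study blocks that decay on a long time scale $T$, at the stepsizes

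$$
h=\eta/T,\qquad \eta\in[0,1].
$$

On this scale the discretization error accumulates to a quantity of order one.

**Definition 2.** A *carrier* is a family of blocks indexed by large $T$, with fixed dimension, a fixed number of noises and coefficients bounded in $T$, such that, uniformly in $\eta\in[0,1]$,

$$
\|\Phi_h(t)\|_p\le Ce^{-ct/T},\qquad \lim_{T\to\infty}\frac1T\int_0^\infty\mathbb E|K(t,0)|^p\,dt=M(\eta), \tag{5}
$$

where $M$ is continuous and positive. We call $M$ its *gain*.

The *filter* $\dot x=-x/T+z$, with output $x$, is a carrier with constant gain $1/p$. Scaling its output gives every positive constant gain. We first construct gains that decrease with the stepsize.

**Lemma 3.** *There is a continuous function $\psi$ on $[0,\infty)$ with $0<\psi(s)\le Ce^{Cs}$ and $\psi'(0)<0$ such that, for every large $\mu$,*

$$
M_\mu(\eta)=\int_0^\infty e^{-p\mu\tau}\psi(\eta\tau)\,d\tau
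$$

*is the gain of a carrier.*

*Proof.* *Step 1: the case $p\ge3$.* Put $q=p/2$ and $\alpha=-q-2(q-1)\mathrm i$, and write $|1+\alpha h+(1+\mathrm i)\sqrt h\,\xi|^2=1+y$. Then

$$
y=2\sqrt h\,\xi+2h(\xi^2-q)+2h^{3/2}(2-3q)\xi+h^2(5q^2-8q+4).
$$

Up to $O(h^{5/2})$, its moments are

$$
\begin{aligned}
\mathbb Ey&=2(1-q)h+(5q^2-8q+4)h^2, & \mathbb Ey^2&=4h+(4q^2-32q+28)h^2,\\
\mathbb Ey^3&=24(3-q)h^2, & \mathbb Ey^4&=48h^2 .
\end{aligned}
$$

Taylor's formula for $(1+y)^q$ gives

$$
\mathbb E\big|1+\alpha h+(1+\mathrm i)\sqrt h\,\xi\big|^p=1-\tfrac18p(p^2-8)h^2+O(h^{5/2}). \tag{6}
$$

Take the scalar block $F=\alpha-\mu/T$, $G_1=1+\mathrm i$, $\mathbf b=\mathbf c=1$. For $h=0$ we have $\mathbb E|\Phi_0(t)|^p=e^{-p\mu t/T}$. For $h>0$, (6) yields

$$
\mathbb E|A_1|^p=1-\frac hT\Big(p\mu+\tfrac18p(p^2-8)\eta+o(1)\Big).
$$

Hence (5) holds with $\psi(s)=\exp(-p(p^2-8)s/8)$.

*Step 2: a family of carriers for $1<p<3$.* Let $v(\theta)=\sum_{|n|\le n_0}v_ne^{\mathrm in\theta}$ be a nonzero real trigonometric polynomial. Take

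$$
F=\operatorname{diag}(-n^2/2-\mu/T),\quad G_1=\operatorname{diag}(\mathrm in),\quad \mathbf b=(1,\dots,1)^T,\quad \mathbf c=(v_n).
$$

For $h=0$ the kernel is $K(t,0)=e^{-\mu t/T}v(B(t))$. For $h>0$ the $n$th diagonal entry of one step is $a_n=1-n^2h/2-\mu h/T+\mathrm in\Delta$, where $\Delta\sim N(0,h)$. If $T\ge\mu\ge1$, then $\mathbb E|a_n|^4\le1-4\mu h/T+C_0h^2$, with $C_0$ depending only on $n_0$. For $\mu\ge C_0$, the first condition in (5) therefore holds even in $L^4$.

When $|\Delta|$ is small,

$$
\begin{aligned}
\ln a_n={}&-\frac{\mu h}T+\mathrm in\Delta+\frac{n^2}2(\Delta^2-h)+\mathrm in^3\Big(\frac{h\Delta}2-\frac{\Delta^3}3\Big)\\
&+n^4\Big(-\frac{h^2}8+\frac{h\Delta^2}2-\frac{\Delta^4}4\Big)+O\Big(|\Delta|^5+h^{5/2}+\frac hT(|\Delta|+h)\Big).
\end{aligned}
$$

Fix $\tau>0$ and let $T\to\infty$ with $\eta$ converging. Sum this expansion over the $k$ steps in $K(\tau T,0)$. Then $kh\to\infty$ and $kh^2\to s$, where $s$ is the limit of $\eta\tau$. In probability, the largest increment, the cubic sum and the remainder tend to zero, while the quartic sum tends to $-3n^4s/8$.

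Moreover, $\sum\Delta^2=(\sum\Delta)^2/k+h\chi^2_{k-1}$, where the chi-square variable is independent of $\sum\Delta$. So $\sum\Delta$ modulo $2\pi$ and $\sum(\Delta^2-h)$ converge jointly in law to a uniform angle and an independent $N(0,2s)$ variable. The $L^4$ bound now gives $\mathbb E|K(\tau T,0)|^p\to e^{-p\mu\tau}\psi(s)$, where

$$
\psi(s)=\mathbb E\langle|v^{(s)}|^p\rangle,\qquad v^{(s)}(\theta)=\sum_nv_n\exp\Big(\mathrm in\theta+n^2\sqrt{s/2}\,\xi-\tfrac38n^4s\Big).
$$

The same limit, with $s=0$, holds for $h=0$. Dominated convergence proves (5). The convergence is uniform in $\eta$ because the convergent sequence of values of $\eta$ was arbitrary.

*Step 3: the derivative of $\psi$.* Suppose that all zeros of $v$ are simple. As $\|g\|_{C^1}\to0$, the real functions $|v+g|^{p-2}$ stay bounded in $L^a$ for some $a>1$, and so converge to $|v|^{p-2}$ in $L^1$. Taylor's formula with integral remainder gives

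$$
\langle|v+g|^p\rangle=\langle|v|^p\rangle+p\langle|v|^{p-2}vg\rangle+\tfrac12p(p-1)\langle|v|^{p-2}g^2\rangle+o(\|g\|_{C^1}^2).
$$

For arbitrary $g$ the remainder is at most $C(\|g\|_{C^1}^2+\|g\|_{C^1}^3)$. Apply this to

$$
g=v^{(s)}-v=-\sqrt{s/2}\,\xi\,v''+s\big(\tfrac14\xi^2-\tfrac38\big)v''''+O(s^{3/2}),
$$

where the error bound holds for every moment of the $C^1$ norm. We obtain $\psi'(0)=\frac p8\mathcal D(v)$, with

$$
\mathcal D(v)=2(p-1)\langle|v|^{p-2}(v'')^2\rangle-\langle|v|^{p-2}v\,v''''\rangle .
$$

*Step 4: the choice of $v$.* The functional $\mathcal D$ is $C^4$-continuous at functions with simple zeros. It therefore suffices to find a smooth periodic $v$ with simple zeros and $\mathcal D(v)<0$.

Let $\bar v$ be smooth and periodic, with simple zeros and $\bar v(\theta)=\theta$ on $[-1,1]$. Let $\varphi\ge0$ be a nonzero smooth function supported in $(1,2)$. For small $|\epsilon|$ and $\delta>0$, put $v(\theta)=\bar v(\theta)+\epsilon\delta\varphi(\theta/\delta)$ on $[-\pi,\pi]$. No zeros are added. A change of variables and four integrations by parts give

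$$
\begin{aligned}
2\pi\delta^{3-p}\big(\mathcal D(v)-\mathcal D(\bar v)\big)
&=2(p-1)\epsilon^2\int_1^2(x+\epsilon\varphi)^{p-2}(\varphi'')^2dx-\epsilon\int_1^2(x+\epsilon\varphi)^{p-1}\varphi''''\,dx\\
&=-\epsilon(p-1)(p-2)(p-3)(p-4)\int_1^2x^{p-5}\varphi\,dx+O(\epsilon^2).
\end{aligned}
$$

The right side does not depend on $\delta$. Since $p\neq2$, it is negative for a small $\epsilon$ of suitable sign. Since $p<3$, letting $\delta\to0$ then gives $\mathcal D(v)\to-\infty$. ∎

**Theorem 1.** *Let $S,U\subset[0,1]$ be disjoint compact sets. There are carriers with gains $M_1,\dots,M_q$, not necessarily distinct, such that*

$$
\prod_{i=1}^qM_i^{1/p}\le e^{-2}\ \text{ on }S,\qquad \prod_{i=1}^qM_i^{1/p}\ge e^{2}\ \text{ on }U. \tag{7}
$$

*Proof.* Let $\mathcal C\subset C[0,1]$ be the closed convex cone generated by the logarithms of all gains. It contains all constants. By Lemma 3,

$$
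\mu\ln\frac{M_\mu(\eta)}{M_\mu(0)}\longrightarrow\frac{\psi'(0)}{p\,\psi(0)}\,\eta\qquad(\mu\to\infty)
$$

uniformly. So $\mathcal C$ contains the function $-\eta$.

Fix $\omega>0$, $\epsilon\in\mathbb R$ and an integer $n\ge5\omega^2+1$, and put $\rho(\tau)=(e^{-\tau}-e^{-2\tau})^n$. Consider the noise-free diagonal block whose kernel at $h=0$ is

$$
K(t,0)=\rho(t/T)(\cos\omega t+\epsilon\cos3\omega t).
$$

Its eigenvalues $\alpha$ are $\pm\mathrm i\omega-l/T$ and $\pm3\mathrm i\omega-l/T$ with $n\le l\le2n$. For large $T$ they satisfy

$$
|1+h\alpha|^2\le1-h/T,\qquad (1+h\alpha)^{k}=\exp\big(\alpha kh-\tfrac12\alpha^2kh^2+O(kh^3)\big).
$$

Averaging over the fast oscillation shows that this block is a carrier with gain $\int_0^\infty\rho(\tau)^p\psi_\epsilon(\omega^2\eta\tau)\,d\tau$, where

$$
\psi_\epsilon(s)=e^{ps/2}\big\langle|\cos\theta+\epsilon e^{4s}\cos3\theta|^p\big\rangle .
$$

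As $n\to\infty$, the normalized weight $\rho^p$ concentrates at $\ln2$, and its tails dominate the exponential growth of $\psi_\epsilon$. Hence $\ln\psi_\epsilon(a\eta)\in\mathcal C$ for every $a>0$.

Using $\cos3\theta=4\cos^3\theta-3\cos\theta$ and $\langle|\cos|^{p+2}\rangle=\frac{p+1}{p+2}\langle|\cos|^p\rangle$, we find

$$
\ln\psi_\epsilon(a\eta)-\tfrac12pa\eta-\ln\langle|\cos|^p\rangle=\epsilon\,\frac{p(p-2)}{p+2}\,e^{4a\eta}+o(\epsilon).
$$

The left side belongs to $\mathcal C$. Dividing by $|\epsilon|$ and letting $\epsilon\to0$ from either side shows that $\pm e^{4a\eta}\in\mathcal C$ for all $a>0$. By the Stone–Weierstrass theorem, $\mathcal C=C[0,1]$.

In particular, some combination of logarithms of gains with positive rational coefficients is at most $-1$ on $S$ and at least $1$ on $U$. A large integer multiple of it gives (7). ∎

## 4. Multiplication of gains along a cascade

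Gains need not multiply when carriers are connected in series, because contributions entering at different times interfere. We therefore place a block with rare, short and very large bursts in front of each carrier. Bursts at different times are almost disjoint events, so their $p$th moments add.

Fix $\beta=8+20\lceil p\rceil$, an integer $d>6+(p+1)(\beta+2)$, and $r=\max(1,p/2)<p$. For a large parameter $L$ put

$$
w=L^{-1},\qquad \lambda=L^2,\qquad \sigma^2=L^3,\qquad T=L^\beta .
$$

As before, $h=\eta/T$. In this section, constants and $o(1)$ terms (as $L\to\infty$) are uniform in $\eta\in[0,1]$, and constants do not depend on $L$.

The *marker* is the block with output $y_d$ and equations

$$
dy_i=\Big(-\big(\lambda+\tfrac{p-1}2\sigma^2\big)y_i+\lambda y_{i-1}\Big)dt+\sigma y_i\,dB,\qquad 0\le i\le d,
$$

where $\lambda y_{-1}$ stands for the input and $B$ is a single scalar Brownian motion. Denote its kernel at stepsize $h$ by $K_h$. For $j\in\mathbb Z$ define

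$$
D_j=\{(t,s):jw\le s<(j+1)w,\ s\le t\le s+w\},\qquad W_j=[jw,(j+3)w],
$$

$$
Y_j=\iint_{D_j}K_0,\qquad \bar Y_j=\iint_{D_j}|K_h|,\qquad \nu=\|Y_0\|_p,\qquad \Theta=\mathbb E(Y_0+Y_1)^p-\mathbb EY_0^p .
$$

The sequence $(Y_j)$ is stationary and positive, so $\nu^p\le\Theta\le2^p\nu^p$. The variables $\bar Y_i$ and $\bar Y_j$ are independent when $|i-j|\ge2$. The following estimates are proved in Appendix A.

**Lemma 4.** *For large $L$ the marker is $p$-stable at $h$, and with $\ell=t-s\ge0$:*

*(a) $\|K_h(t,s)\|_p\le C(\lambda\ell)^de^{-\lambda\ell/2}$ and $\|K_h(t,s)\|_r\le C(\lambda\ell)^de^{-c\sigma^2\ell}$;*

*(b) $\|K_h(t,s)-K_0(t,s)\|_p\le CL^{-5}$ for $\ell\le w$;*

*(c) $\nu\ge cL^{-6}$.*

Since $D_j$ has area $L^{-2}$, it follows that

$$
\Big\|\iint_{D_j}|K_h-K_0|\Big\|_p=o(\nu),\qquad \|\bar Y_j\|_p\le2\nu,\qquad \|\bar Y_j\|_r\le CL^{-d}. \tag{8}
$$

**Lemma 5.** *Let $\phi(t,s)$ be a random field, bounded in $L^p$ and independent of the marker, that vanishes for $t$ outside an interval of length $2LT$. Put*

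$$
\phi_j=\phi(jw,jw),\qquad \hat\phi_j=\sup_{t,s\in W_j}\|\phi(t,s)-\phi_j\|_p .
$$

*For every $\epsilon>0$ there are $C_\epsilon$ and $L_\epsilon$, independent of $\phi$, such that for $L\ge L_\epsilon$*

$$
\bigg|\frac1\Theta\,\mathbb E\Big|\iint_{0\le t-s\le w}\phi K_h\Big|^p-\sum_j\|\phi_j\|_p^p\bigg|\le\epsilon\sum_j\|\phi_j\|_p^p+C_\epsilon\sum_j\hat\phi_j^{\,p}.
$$

*Proof.* Put $f_j=\iint_{D_j}\phi K_h$ and $a_j=\|\phi_j\|_p+\hat\phi_j$. The $f_j$ vanish outside a set of $n\le3L^{\beta+2}$ consecutive indices. Let

$$
H(f)=\Big|\sum_jf_j\Big|^p-\sum_j\big(|f_j+f_{j+1}|^p-|f_j|^p\big),\qquad f_*=\max_{|i-j|\ge2}\min(|f_i|,|f_j|).
$$

The function $H$ vanishes on sequences supported on two adjacent indices. Deleting all entries of modulus at most $f_*$ leaves such a sequence. The mean value theorem therefore gives

$$
|H(f)|\le Cn^p\max_j|f_j|^{p-1}f_* .
$$

Conditionally on the marker, Minkowski's inequality bounds the $L^p$ norm of $f_j$ by $a_j\bar Y_j$. Hence $\mathbb E\max_j|f_j|^p\le(2\nu)^p\sum a_j^p$. By the conditional Cauchy–Schwarz inequality, independence and (8),

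$$
\mathbb Ef_*^p\le\sum_{|i-j|\ge2}\mathbb E|f_if_j|^{p/2}\le\sum_{|i-j|\ge2}(a_ia_j)^{p/2}\,\mathbb E\bar Y_i^{p/2}\,\mathbb E\bar Y_j^{p/2}\le CnL^{-dp}\sum_ja_j^p,
$$

where the double sums run over the $n$ relevant indices. Hölder's inequality, Lemma 4(c) and the choice of $d$ give

$$
\mathbb E|H(f)|\le Cn^{p+1}L^{6-d}\nu^p\sum_ja_j^p=o(\Theta)\sum_ja_j^p. \tag{9}
$$

Next, $D_j\cup D_{j+1}\subset W_j\times W_j$. So for $l\in\{j,j+1\}$, (8) gives

$$
\|f_l-\phi_jY_l\|_p\le2\nu\hat\phi_j+o(\nu)\|\phi_j\|_p .
$$

By independence, $\mathbb E|\phi_j(Y_j+Y_{j+1})|^p-\mathbb E|\phi_jY_j|^p=\Theta\|\phi_j\|_p^p$. Using $|a^p-b^p|\le\epsilon'b^p+C_{\epsilon'}|a-b|^p$ for $a,b\ge0$ with $\epsilon'$ small, we obtain for large $L$

$$
\Big|\mathbb E|f_j+f_{j+1}|^p-\mathbb E|f_j|^p-\Theta\|\phi_j\|_p^p\Big|\le\Theta\big(\tfrac\epsilon2\|\phi_j\|_p^p+C_\epsilon\hat\phi_j^{\,p}\big).
$$

Summing over $j$ and adding (9) completes the proof. ∎

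From now on the output of every marker is multiplied by $\kappa=(w/(\Theta T))^{1/p}$, which does not depend on $h$. A *stage* is such a marker followed by a carrier. For a random signal $z$ we set

$$
z_j=\|z(jw)\|_p,\qquad \hat z_j=\sup_{s\in W_j}\|z(s)-z(jw)\|_p,\qquad \|z\|^p=\sum_jz_j^p,\qquad [z]^p=\sum_j\hat z_j^{\,p}.
$$

Thus $\|z\|$ measures size and $[z]$ measures oscillation. Write $\|z\|_{(\delta)}=\max(\|z\|,[z]/\delta)$.

**Theorem 2.** *Fix a carrier with gain $M$, and $\epsilon>0$. For every sufficiently small $\delta>0$ there is $L_0$ with the following property. Let $L\ge L_0$ and $\eta\in[0,1]$, and let $z$ be independent of the stage with $\|z\|_{(\delta)}<\infty$. Then the response $z'$ of the stage satisfies:*

*(i) $\|z'\|_{(\delta)}\le e^{\epsilon}M(\eta)^{1/p}\|z\|_{(\delta)}$;*

*(ii) if $[z]\le\delta\|z\|$, then $[z']\le\delta\|z'\|$ and $\|z'\|\ge e^{-\epsilon}M(\eta)^{1/p}\|z\|$.*

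*Proof.* *Step 1: truncation.* Truncate the kernel of the marker to time lags at most $w$, and that of the carrier to lags at most $LT$. By Lemma 4(a) and (5), this changes the kernel of the stage by at most $C\kappa e^{-cL}e^{-c(t-s)/T}$ in $L^p$. Since $\kappa$, $T$ and $1/w$ are bounded by powers of $L$, Young's inequality shows that $\|z'\|$ and $[z']$ change by $o(1)(\|z\|+[z])$. We may therefore work with the truncated kernels.

*Step 2: regularity of the carrier.* Let $u$ be the truncated kernel of the carrier, and put

$$
u_{ij}=\|u(iw,jw)\|_p,\qquad \hat u_{ij}=\sup_{t\in W_i,\ s\in W_j}\|u(t,s)-u(iw,jw)\|_p .
$$

The coefficients of the carrier are bounded, so its transition matrices over intervals of length $O(w)$ differ from $I$ by $O(\sqrt w)$ in $L^p$. Factor $\Gamma_h(t,s)$ into two such matrices and an independent middle factor. This gives $\hat u_{ij}\le C\sqrt w\,e^{-c|i-j|w/T}$, except for a bounded number of values of $i-j$ near the lags $0$ and $LT$, where $\hat u_{ij}\le C$. Together with (5), we get, uniformly in $j$,

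$$
\frac wT\sum_i\hat u_{ij}^{\,p}=o(1),\qquad \frac wT\sum_iu_{ij}^p=M(\eta)+o(1). \tag{10}
$$

*Step 3: the response.* To estimate $z'(iw)$, apply Lemma 5 to $\phi(t,s)=u(iw,t)z(s)$. By independence,

$$
\|\phi_j\|_p=u_{ij}z_j,\qquad \hat\phi_j\le\hat u_{ij}(z_j+\hat z_j)+u_{ij}\hat z_j .
$$

Sum over $i$, using (10) and $\kappa^p\Theta=w/T$. For every $\epsilon'>0$ we obtain

$$
\big|\|z'\|^p-M(\eta)\|z\|^p\big|\le(C\epsilon'+o(1))\|z\|^p+C_{\epsilon'}[z]^p. \tag{11}
$$

For $t'\in W_i$, apply Lemma 5 instead to $\phi(t,s)=(u(t',t)-u(iw,t))z(s)$. Here $\|\phi_j\|_p+\hat\phi_j\le C\hat u_{ij}(z_j+\hat z_j)$. Taking the supremum over $t'$ and summing over $i$ gives

$$
[z']^p\le o(1)\big(\|z\|^p+[z]^p\big). \tag{12}
$$

The gain $M$ is bounded away from zero. Both assertions follow from (11) and (12) by choosing first $\epsilon'$, then $\delta$, and then $L_0$. ∎

## 5. Exponential stability on a prescribed set of stepsizes

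We now connect many stages in series and close the loop.

**Theorem 3.** *Let $p\ge0$, $p\ne2$, and let $S,U\subset[0,\infty)$ be disjoint compact sets. There is a real linear system (1) such that*

$$
\Lambda_p(h)<0\quad\text{for all }h\in S,\qquad \Lambda_p(h)>0\quad\text{for all }h\in U .
$$

*If $p<2$, the system can be chosen so that, moreover, $\Lambda_0(h)>0$ for all $h\in U$.*

*Proof.* By monotonicity in $p$, the case $p\le1$ follows from the case $p=3/2$. So let $p>1$. By rescaling time we may assume $S,U\subset[0,1]$, and it suffices to obtain the assertions at $h=\eta/T$, for $\eta\in S$ and $\eta\in U$ respectively, with one value of $T$. The proof has five steps: the construction, stability on $S$, a lower bound for the open loop, a lower bound for the exponents, and instability on $U$.

*Step 1: the construction.* Take the $q$ carriers of Theorem 1. Choose $\delta\le1/4$ so that Theorem 2 applies, with $\epsilon=1/q$, to each of them and to the filter.

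Let $z^0$ be the response of the block $\dot v=-v+z$ to the indicator of $[0,1]$. Its explicit form gives $[z^0]^p\le Cw^{p-1}$ and $\|z^0\|^p\ge c/w$. Fix $L$ so large that Lemma 4 and Theorem 2 apply and $[z^0]\le\delta\|z^0\|$.

Let $N$ be a large integer. From here on, constants may depend on $L$, but not on $N$ or $\eta$. An *amplifier* consists of the $q$ stages in series, repeated $N$ times, followed by one more marker. Put $N^*=1$ if $p>2$, and $N^*=\lceil e^{N^3}\rceil$ if $p<2$.

Take $N^*$ independent amplifiers, with inputs $v_i$ and outputs $v_i'$. Let $Z_0,\dots,Z_{N^*}$ be further independent complex Brownian motions with $\mathbb E|Z_i(t)|^2=t$. Our system consists of the amplifiers and the equations

$$
\begin{aligned}
dx_1&=(-x_1/T+z)\,dt,\\
dx_2&=-N^{-2}x_2\,dt+x_1\,dZ_0,\\
dv_i&=-v_i\,dt+x_2\,dZ_i,\qquad 1\le i\le N^*,
\end{aligned} \tag{13}
$$

closed by the feedback $z=\sum_ii^{-1/p}v_i'$. It has the form (1).

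Each marker, each carrier and the block $\dot v=-v+z$ has a kernel bounded by $Ce^{-c\ell}$ in $L^p$ and by $Ce^{C\ell}$ in $L^2$, where $\ell=t-s$. Hence the kernel of any series of $n$ of these blocks satisfies

$$
\|K(t,s)\|_p\le\frac{C^n\ell^{n-1}}{(n-1)!}e^{-c\ell}\le C_1^ne^{-c\ell/2},\qquad \|K(t,s)\|_2\le Ce^{2C\ell}. \tag{14}
$$

*Step 2: stability for $\eta\in S$.* Let $N^2\ge T$ and remove the feedback. The entries of the fundamental matrix of (13) are then multiple Wiener integrals of order at most two. By the Itô isometry, their $L^2$ norms are at most $C(1+t)e^{-t/N^2}$. The same holds in $L^p$, since all moments are equivalent on a Wiener chaos of fixed order [2, Theorem 5.10]. By Lemma 2(i), the whole open-loop system is $p$-stable.

Its kernel is $K=\sum_ii^{-1/p}K_i$. Here $K_i(\cdot,0)$ is the response of the $i$th amplifier to $g_i(\cdot,0)$, and $g_i$ is the kernel from $z$ to $v_i$. The bound just obtained gives $\|g_i(\cdot,0)\|_{(\delta)}\le CN^C$.

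By Theorem 2(i) and (7), each group of $q$ stages multiplies this norm by at most $e^{-1}$. The last marker multiplies $\sup_t\|\cdot\|_p$ by at most a constant. Combining this with (14), we get

$$
\|K_i(t,0)\|_p\le\min\big(CN^Ce^{-N},\ C^Ne^{-t/(2N^2)}\big).
$$

Changing the sign of $Z_i$, $i\geq1$, changes only the sign of $K_i$. For $p<2$, averaging over these signs gives

$$
\mathbb E|K(t,0)|^p\le\sum_ii^{-1}\mathbb E|K_i(t,0)|^p\le CN^3\,\mathbb E|K_1(t,0)|^p .
$$

For $p>2$ we have $K=K_1$. Splitting the integral at $t=N^4$ shows that $\int_0^\infty\|K(t,0)\|_p\,dt\to0$, uniformly in $\eta\in S$. By Lemma 2(ii), the closed system is $p$-stable for all $\eta\in S$ once $N$ is large.

*Step 3: the open loop for $\eta\in U$.* Let $\tilde K_i$ be the kernel of the series formed by the block $\dot v=-v+z$, the $i$th amplifier and the filter. Put

$$
Q_i=\Big(\int_2^{N^2}\!\!\int_0^1|\tilde K_i(t,s)|^2\,ds\,dt\Big)^{1/2}.
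$$

These variables are independent and identically distributed. We claim that

$$
\|Q_1\|_p\ge cN^{-2}e^N,\qquad \|Q_1\|_2\le e^{CN^2}. \tag{15}
$$

The second bound follows from (14). For the first, note that $y(t)=\int_0^1\tilde K_1(t,s)\,ds$ is the response of $Nq+1$ stages to $z^0$. Theorem 2(ii) and (7) give $\|y\|\ge ce^N$ and $[y]\le\|y\|/4$.

Call $j$ *central* if $[jw,(j+1)w]\subset[2,N^2]$. By (14), $\|y(t)\|_p\le C^N/N!$ for $t\le2$, and $\|y(t)\|_p\le C^Ne^{-ct}$ for all $t$. So the non-central indices contribute $o(1)$ to $\|y\|$ as $N\to\infty$.

The mean $\bar y_j$ of $y$ over $[jw,(j+1)w]$ satisfies $\|\bar y_j\|_p\ge y_j-\hat y_j$. Hence the $\ell^p$ norm of $(\|\bar y_j\|_p)$ over central indices is at least $\|y\|/2$. There are at most $CN^2$ central indices, so one of them has $\|\bar y_j\|_p\ge cN^{-2}e^N$. Finally, $Q_1\ge\sqrt w\,|\bar y_j|$ by the Cauchy–Schwarz inequality. This proves (15).

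*Step 4: a lower bound for the exponents.* Choose $t_1\in[1,2]$ and $t_2\in[N^2,N^2+1]$, both multiples of $h$ if $h>0$. Divide time into periods of length $t_2$. Split each period into a first window of length $t_1$ and a second window of length $t_2-t_1$. Start the closed system with $x_2=1$ and all other coordinates zero, and let $f=x_2(nt_2)$.

Multiply $dZ_0$ in all first windows, and $dZ_1,\dots,dZ_{N^*}$ in all second windows, by a parameter $\zeta\in\mathbb C$. The resulting variable $f(\zeta)$ has an almost surely entire version. For $h>0$ it is a polynomial. For $h=0$ the Picard iterates are polynomials in $\zeta$ that converge in $L^2$, uniformly on bounded sets. Thus $f(\zeta)$ is an entire $L^2$-valued function, and its power series converges almost surely on all of $\mathbb C$.

For $|\zeta|=1$ the law of the noise is unchanged. Subharmonicity therefore gives

$$
\mathbb E|f|^p\ge\mathbb E|f(0)|^p,\qquad \mathbb E\ln|f|\ge\mathbb E\ln|f(0)| .
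$$

In the system with $\zeta=0$, multiply the remaining increments of the $Z_i$ in the two windows of period $l$ by $\zeta_l$ and $\zeta_l'$, respectively. Split the state into $x_2$ and all other coordinates. The transition matrices over these windows have the forms

$$
\begin{pmatrix}a&0\\ \zeta_lu_l&V_l\end{pmatrix},\qquad \begin{pmatrix}a'&\zeta_l'u_l'\\ 0&V_l'\end{pmatrix}.
$$

Here $a$ and $a'$ are the deterministic decay factors of $x_2$, and $R_*:=aa'\ge e^{-2}$ for large $N$.

Thus $f(0)$ becomes a polynomial of degree at most one in each of the $2n$ parameters. For $J\subset\{1,\dots,n\}$, the coefficient of $\prod_{l\in J}\zeta_l\zeta_l'$ is $R_*^{\,n-|J|}\prod_{l\in J}R_l$. The scalars $R_l=u_l'u_l$ are independent and identically distributed.

Jensen's formula gives $\langle\ln|b+b'e^{\mathrm i\theta}|\rangle=\ln\max(|b|,|b'|)$. By iteration, the mean of the logarithm of the modulus of our polynomial over the unit torus is at least the logarithm of the modulus of any coefficient. By Jensen's inequality, the same comparison holds for $p$th powers. Parameters on the torus again preserve the law of the noise. Taking the largest of the coefficients above and letting $n\to\infty$, we conclude that

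$$
t_2\Lambda_p(h)\ge\ln\|R_1\|_p,\qquad t_2\Lambda_0(h)\ge\mathbb E\ln\max(|R_1|,R_*). \tag{16}
$$

*Step 5: instability for $\eta\in U$.* Variation of constants gives

$$
R_1=\sum_{i=1}^{N^*}i^{-1/p}\int_{t_1}^{t_2}\!\!\int_0^{t_1}\gamma(t,s)\tilde K_i(t,s)\,dZ_i(s)\,dZ_0(t),
$$

where the deterministic factor $\gamma\ge R_*$ accounts for the decay of $x_2$.

Condition on the noises of the amplifiers. Then $R_1$ lies in the second Wiener chaos of the $Z_i$, and its second moment is at least $(R_*Q^*)^2$, where $Q^*=\max_ii^{-1/p}Q_i$. Its fourth moment is at most an absolute constant times the square of its second moment. The Paley–Zygmund inequality gives

$$
\mathbb P\big(|R_1|\ge\tfrac12R_*Q^*\ \big|\ \text{amplifiers}\big)\ge c. \tag{17}
$$

If $p>2$, then (15) and (17) give $\|R_1\|_p\ge cN^{-2}e^N>1$ for large $N$. By (16), $\Lambda_p(h)>0$.

If $p<2$, put $X=(e^{-N/2}Q_1)^p$. By independence,

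$$
\mathbb P(Q^*\le e^{N/2})\le\exp\Big(-\sum_{i=1}^{N^*}\mathbb P(X>i)\Big)\le\exp\big(1-\mathbb EX+\mathbb E[X;X>N^*]\big).
$$

By (15), $\mathbb EX\to\infty$, while $\mathbb E[X;X>N^*]\le(N^*)^{1-2/p}\,\mathbb EQ_1^2\to0$. So $Q^*>e^{N/2}$ with probability tending to one. Now (16) and (17) give $t_2\Lambda_0(h)\ge cN-C>0$ for large $N$.

All bounds are uniform in $\eta$, so a single $N$ serves for all of $S$ and $U$. ∎

## 6. Application to cyber-physical systems

The CPS of [5] has the state $(x,x-X)$, where $x$ is the exact solution and $X$ is the piecewise constant numerical solution. It is $p$-stable at $h>0$ exactly when both $x$ and $X$ are, that is, when $\Lambda_p(0)<0$ and $\Lambda_p(h)<0$. We can now answer questions (I) and (II).

**Theorem 4.** *For $p\ge0$, the following statements about all linear systems (1) are equivalent.*

*(A) $p=2$.*

*(B) If the cyber system is $p$-stable at some $h>0$, then the physical system is $p$-stable.*

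*(C) If the cyber system is $p$-stable at some $h>0$, then the CPS is $p$-stable at that $h$.*

*(D) The set of $h>0$ at which the CPS is $p$-stable is an interval, possibly empty.*

*Proof.* By Lemma 1, (A) implies (B) and (D). Statements (B) and (C) are equivalent by the preceding observation. Let $p\ne2$. Theorem 3 with $S=\{1\}$ and $U=\{0\}$ refutes (B). With $S=\{0,1,3\}$ and $U=\{2\}$, it refutes (D). ∎

**Theorem 5.** *Let $p\ge0$. The implication "$\Lambda_p(h)<0$ for some $h>0$ implies $\Lambda_0(0)<0$" holds for all linear systems (1) if and only if $p\ge2$.*

*Proof.* If $p\ge2$ and $\Lambda_p(h)<0$, then $\Lambda_2(h)<0$. Lemma 1 gives $\Lambda_0(0)\le\Lambda_2(0)<0$. If $p<2$, apply Theorem 3 with $S=\{1\}$ and $U=\{0\}$. ∎

**Remark 1.** Taking $S$ and $U$ to be interlaced finite sets, with $0\in S$, shows that the set of stable stepsizes of the CPS can have arbitrarily many connected components for each $p\ne2$. This includes almost sure stability.

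**Remark 2.** A conclusion from one stepsize does survive if the noise is reduced. Nelson's theorem [13] states that multiplying the $k$th Wiener chaos by $\varrho^k$ is a contraction from $L^a$ to $L^b$ when $1<a\le b$ and $0\le\varrho\le\sqrt{(a-1)/(b-1)}$. This operator is positive, so the bound extends to matrices, and it acts on $\Phi_h(t)$ by replacing each $G_j$ with $\varrho G_j$. Combine this with Lemma 1, for $p>1$ and $\Lambda_p(h_0)<0$. The system $(F,\varrho G_j)$ with $\varrho^2=\min(p-1,(p-1)^{-1})$ is then $p$-stable on all of $[0,h_0]$. By Theorem 3, the factor $\varrho$ cannot be replaced by $1$ unless $p=2$.

## 7. On numerical tests of stability

The monotonicity of inequality (2) makes mean-square stability of the Euler–Maruyama method a certificate that needs no further information about the linear system. No other moment certifies its own stability in this way. For $p<2$, stability on an arbitrary compact set of positive stepsizes is even compatible with almost sure exponential growth of the SDE. Some restriction depending on the system, such as the smallness conditions in [11, 16], is therefore unavoidable when $p\neq2$.

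Two questions remain open. Our systems are very large, and we have not determined the smallest dimension in which (I) fails for a given $p$ near $2$. Also, for $p>2$, stability of the method in the $p$th moment implies stability of the SDE in the second moment but not in the $p$th. We do not know which intermediate moments it controls.

## Appendix A. Proof of Lemma 4

Put $\mathcal E(t,s)=\exp\big(\sigma(B(t)-B(s))-\tfrac p2\sigma^2\ell\big)$, where $\ell=t-s$. Then

$$
K_0(t,s)=\frac{(\lambda\ell)^d}{d!}e^{-\lambda\ell}\mathcal E(t,s),\qquad \|\mathcal E(t,s)\|_q=e^{(q-p)\sigma^2\ell/2}.
$$

For $h>0$, if $s$ and $t$ lie in one grid interval, then $K_h=0$ and $\ell\le h$, so (a) and (b) are immediate. Otherwise $\Gamma_h(t,s)$ consists of $k$ steps, with $kh\le\ell\le(k+2)h$. If $\Delta_1,\dots,\Delta_k$ are the corresponding Brownian increments, then

$$
K_h(t,s)=(\lambda h)^d\sum_{\substack{J\subset\{1,\dots,k\}\\|J|=d}}\ \prod_{i\notin J}a_i,\qquad a_i=1-\lambda h-\tfrac{p-1}2\sigma^2h+\sigma\Delta_i. \tag{18}
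$$

Write $\varepsilon=\sigma\sqrt h$. Note that $\lambda h\le\varepsilon^2$, $\varepsilon\to0$ and $\varepsilon^3\le h$.

*(a)* For $q\in\{r,p\}$, Taylor's formula gives

$$
\|a_i\|_q=1-\lambda h+\tfrac12(q-p)\sigma^2h+O(\varepsilon^3).
$$

Hence $\|a_i\|_p\le e^{-\lambda h/2}$ and $\|a_i\|_r\le e^{-c\sigma^2h}$ for large $L$. Minkowski's inequality in (18) proves (a) for $h>0$, and the case $h=0$ is explicit. Every nonzero entry of $\Gamma_h$ has the same form, with $d$ replaced by an integer in $[0,d]$. So the marker is $p$-stable.

*(b)* Let $\tilde{\mathbb P}$ be the probability measure with density $\mathcal E(t,s)^p$. Under it, $B$ is a Brownian motion with drift $p\sigma$ on $[s,t]$. For a fixed set $J$, put

$$
\Pi=\frac{\prod_{i\notin J}a_i}{e^{-\lambda\ell}\mathcal E(t,s)} .
$$

This is a product of independent factors under $\tilde{\mathbb P}$. With $x_i=\sigma\Delta_i-\frac p2\sigma^2h-\lambda h$, a step $i\notin J$ contributes

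$$
(1+x_i+\tfrac12\varepsilon^2)e^{-x_i}=1+\tfrac12\varepsilon^2(1-\xi_i^2)+O(\varepsilon^3)
$$

in every $L^q(\tilde{\mathbb P})$, where $\xi_i$ is standard normal under $\tilde{\mathbb P}$. Each fixed integer moment of this factor is $1+O(\varepsilon^3)$, and there are at most $w/h$ such steps.

The steps in $J$ and the two end intervals contribute at most $d+2$ further factors, each equal to $1+O(\varepsilon)$ in every $L^q(\tilde{\mathbb P})$. Therefore, for each fixed integer $n\geq0$,

$$
\tilde{\mathbb E}\,\Pi^n=1+O(w\varepsilon^3/h+\varepsilon)=1+O(L^{4-\beta/2})=1+O(L^{-10\lceil p\rceil}).
$$

Expanding $(\Pi-1)^{2\lceil p\rceil}$ by the binomial theorem gives $\|\Pi-1\|_{L^p(\tilde{\mathbb P})}\le CL^{-5}$. Equivalently,

$$
\Big\|\prod_{i\notin J}a_i-e^{-\lambda\ell}\mathcal E(t,s)\Big\|_p\le CL^{-5}e^{-\lambda\ell}.
$$

Summing over $J$ in (18), and using

$$
\Big|(\lambda h)^d\binom kd-\frac{(\lambda\ell)^d}{d!}\Big|\le C\lambda h(1+\lambda\ell)^{d-1},
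$$

proves (b).

*(c)* Restrict the integral defining $Y_0$ to $s\in[0,\sigma^{-2}]$ and $t\in[\lambda^{-1},\lambda^{-1}+\sigma^{-2}]$. On this rectangle $(\lambda\ell)^de^{-\lambda\ell}\ge c$, so

$$
Y_0\ge c\int_0^{\sigma^{-2}}\mathcal E(\sigma^{-2},s)\,ds\ \cdot\ \mathcal E(\lambda^{-1},\sigma^{-2})\ \cdot\int_{\lambda^{-1}}^{\lambda^{-1}+\sigma^{-2}}\mathcal E(t,\lambda^{-1})\,dt .
$$

The three factors are independent. The middle one has $L^p$ norm $1$, and by Brownian scaling each of the others has $L^p$ norm $c\sigma^{-2}$. Thus $\nu\ge c\sigma^{-4}=cL^{-6}$. ∎
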